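# THE EHRHARD–BORELL INEQUALITY FOR BEST FITS WITH RESPECT TO A σ-LATTICE OF LOWER SETS IN GAUSS SPACE

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** Let $\gamma$ be a nondegenerate normal distribution on $R^d$ with mean zero, and let $K$ be a closed convex cone. The sets which are stable under translation by $-K$ form a σ-lattice. Brunk [6] showed that a random variable $f$ has a best fit $Pf$ among the functions measurable with respect to a σ-lattice, and that the same function is best for every W. H. Young form (Bregman divergence), provided appropriate integrals exist. If $K=R^d$, then $Pf$ is the mean of $f$. If $K$ is a subspace, it is a conditional expectation. If $K$ is the positive orthant, it is the isotonic regression of $f$ on the $d$ coordinates.

In general $P$ is not additive, and for this reason Brunk hesitated to call it a conditional expectation. The purpose of this paper is to show that $P$ nevertheless obeys, point by point, the Brunn–Minkowski inequalities of the normal distribution.

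Let $G$ be the standard normal distribution function on the line. Let $n\ge2$, and let $\alpha_1,\dots,\alpha_n$ be positive numbers with

$$\sum_i\alpha_i\ge1,\qquad \alpha_j-\sum_{i\ne j}\alpha_i\le1\quad\text{for every }j. \tag{1.1}$$

Suppose that measurable functions $h,f_1,\dots,f_n$ with values in $[0,1]$ satisfy

$$G^{-1}\Big(h\big(\textstyle\sum\alpha_ix_i\big)\Big)\ge\sum\alpha_i\,G^{-1}\big(f_i(x_i)\big) \tag{1.2}$$

for all $x_1,\dots,x_n$, where $\infty-\infty=-\infty$. It will be shown (Theorem 5.1) that, for every $K$, suitable determinations of the best fits satisfy

$$G^{-1}\Big(Ph\big(\textstyle\sum\alpha_ix_i\big)\Big)\ge\sum\alpha_i\,G^{-1}\big(Pf_i(x_i)\big) \tag{1.3}$$

for all $x_1,\dots,x_n$. For $K=R^d$ and indicator functions this reads

$$G^{-1}\Big(\gamma\big(\textstyle\sum\alpha_iA_i\big)\Big)\ge\sum\alpha_i\,G^{-1}\big(\gamma(A_i)\big). \tag{1.4}$$

Ehrhard [10] proved (1.4) for convex combinations of convex sets. Borell proved it for Borel sets [4], and then for all coefficients satisfying (1.1), a condition he showed to be necessary [5]; see also [1], [14].

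Inequality (1.3) has the following consequences.

* For every $K$, best fits satisfy the Prékopa–Leindler inequality. In particular, the best fit to a square-integrable log-concave function is log-concave. For subspaces this is a case of Prékopa's theorem on marginals [15]. It now holds also for isotonic regression on jointly normal variables with any nonsingular covariance matrix.
* If $\gamma$ is standard and $K$ has interior points, fitting does not increase the Lipschitz constant, and the Gaussian isoperimetric inequality holds almost everywhere with $P1_A$ in place of $\gamma(A)$.

The closest earlier results known to the writer concern a single function. Chambolle, Goldman and Novaga [8] proved that minimizers of $\int[F(\nabla u)+(u-f)^2/2]\,d\gamma$ are convex when $F$ and $f$ are. The fact that $P$ preserves ordinary convexity, which also follows from (1.3), can be obtained from their theorem by penalization. Schmid [16] studied the continuity of isotonic regression in several variables. Khot, Minzer and Safra [13] on the discrete cube, and Ferreira Pinto [11] on the solid cube, bounded the distance from $f$ to the increasing functions by an integral involving the negative part of its gradient. An inequality of that kind is derived from (1.3) in § 6.

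The difficulty in proving (1.3) is that $Ph,Pf_1,\dots,Pf_n$ are averages over different partitions, each depending on the function fitted. Nor can one simply fit one coordinate at a time. This gives an increasing function, but in general not the best one, and the corrections which repair it [9] do not respect (1.2). The method used here deforms the functions continuously along one coordinate, stops just before the deformation would lower a best fit, and there divides the problem into two smaller ones.

Section 2 contains definitions. The deformation is constructed in § 3, and the division is carried out in § 4. The principal theorem is proved in § 5 and applied in § 6. Of (1.4), only the case of open subsets of the line is used.

**2. Definitions.** Let $\mathscr L$ be a σ-lattice in a probability space with measure $\mu$. The best fit $g$ to $f\in L^2$ is the nearest point to $f$ in the closed convex cone of functions $k\in L^2$ such that $\{k<t\}\in\mathscr L$ for all real $t$. By Lemmas 3.1 and 5.1 of [6],

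$$\int(f-k)^2d\mu\ge\int(f-g)^2d\mu+\int(g-k)^2d\mu \tag{2.1}$$

for such $k$, and

$$\int_{L\cap\{g>t\}}(f-t)\,d\mu\ge0,\qquad \int_{\{g\le t\}\setminus L}(f-t)\,d\mu\le0\qquad(L\in\mathscr L). \tag{2.2}$$

The map $f\mapsto g$ preserves order ([6], Corollary 5.1) and integrals. It is a contraction in $L^2$, and commutes with increasing affine changes of the values.

A measurable function $k$ on $R^d$ will be called *increasing* if, for each $v\in K$, $k(x+v)\ge k(x)$ for almost all $x$. These are the functions measurable with respect to the σ-lattice of sets whose complements have increasing indicators. The corresponding best fit under $\gamma$ is denoted by $P$ or $P_K$. A *lower set* is a Borel set $L$ with $L-K\subset L$, and an *upper set* is the complement of one.

Let $Z$ be a standard normal vector. The *canonical determination* of a measurable function $k$ is

$$k^\circ(x)=\sup\big\{c:\ \operatorname{Prob}[k(x+rZ)>c]\to1\text{ as }r\downarrow0\big\}.$$

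It is a Borel function, equal to $k$ a.e. by Lebesgue's density theorem. If $k$ is increasing, then $k^\circ(x+v)\ge k^\circ(x)$ for all $x$ and all $v\in K$. The symbol $Pf$ will always denote the canonical determination.

LEMMA 2.1. *Let $f\in L^2(\gamma)$ and let $U$ be an upper set. If $\int_{U\cap L}(f-c)\,d\gamma\ge0$ for every lower set $L$, then $Pf\ge c$ a.e. on $U$.*

*Proof.* For $t<c$ take $L=\{Pf\le t\}$. By (2.2), $0\le(t-c)\gamma(U\cap L)$.

Coefficients satisfying (1.1) are now fixed. For $c_i\in[0,1]$ set

$$\Gamma(c_1,\dots,c_n)=G\Big(\sum\alpha_iG^{-1}(c_i)\Big),$$

with the value $0$ if some $c_i=0$. This function is nondecreasing and lower semicontinuous, and it is continuous on $[0,1)^n$. For a system $u=(u_1,\dots,u_n)$ of functions with values in $[0,1]$, define

$$Su(z)=\sup\Big\{\Gamma\big(u_1(x_1),\dots,u_n(x_n)\big):\ \sum\alpha_ix_i=z\Big\}.$$

Then (1.2) says that $h\ge Sf$. If the $u_i$ are Borel functions, the sets $\{Su>c\}$ are analytic, so that $Su$ and its restrictions to lines are measurable. By taking a convergent subsequence of maximizers one obtains the following.

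(2.3) *If the functions $u_i^k<1$ are upper semicontinuous, vanish outside a fixed compact set, and decrease to $u_i$ as $k\to\infty$, then $Su^k$ decreases to $Su$.*

LEMMA 2.2. *For measurable functions with values in $[0,1]$, the relation*

$$k_0\big(\textstyle\sum\alpha_ix_i\big)\ge\Gamma\big(k_1(x_1),\dots,k_n(x_n)\big)\quad\text{for almost all }(x_1,\dots,x_n) \tag{2.4}$$

*is preserved under limits in $L^2(\gamma)$. It implies the same inequality everywhere for the canonical determinations.*

*Proof.* The inverse image of a null set under $(x_i)\mapsto\sum\alpha_ix_i$ is null. The first statement therefore follows from a.e. convergence of a subsequence and the lower semicontinuity of $\Gamma$.

For the second, let $0<c_i<k_i^\circ(x_i)$, and let $Z_1,\dots,Z_n$ be independent copies of $Z$. With probability tending to one as $r\downarrow0$, $k_i(x_i+rZ_i)>c_i$ for every $i$, and so
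$$k_0\big(\textstyle\sum\alpha_ix_i+r\sum\alpha_iZ_i\big)\ge\Gamma(c_1,\dots,c_n).$$
Since $\sum\alpha_iZ_i$ is distributed as a multiple of $Z$, it follows that $k_0^\circ(\sum\alpha_ix_i)\ge\Gamma(c_1,\dots,c_n)$. Now let $c_i\uparrow k_i^\circ(x_i)$.

**3. A deformation in one variable.** Let $\omega$ be a positive, continuous, integrable weight on the line. Let $u:R\to[0,1]$ be measurable, and let $0\le M<\infty$. A pair of real numbers $(a,m)$ is *supported* by $u$ if

$$\int_a^b\big[u(t)-G(m-Mt)\big]\,\omega(t)\,dt\ge0\qquad\text{for all }b>a. \tag{3.1}$$

Define

$$T_Mu(x)=\sup\{G(m-Mx):\ (a,m)\text{ is supported by }u,\ a<x\},$$

the supremum of the void set being $0$, and set $T_\infty u=u$. This is a generalized isotonic regression of the kind studied in [7], with the curves $G(m-Mt)$ in place of constants.

LEMMA 3.1. (i) *$\int_{-\infty}^x(T_Mu)\,\omega\le\int_{-\infty}^xu\,\omega$ for all $x\le\infty$.*

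(ii) *If $u$ is nonincreasing on an interval $J=(p,q]$, so is $T_Mu$. The function $T_0u$ is nondecreasing on the line.*

(iii) *If $\tilde\omega$ is another weight and $\tilde\omega/\omega$ is nonincreasing, a pair supported for $\omega$ is supported for $\tilde\omega$.*

(iv) *Suppose that $u=0$ on $(-\infty,p]$, that $u=1$ on $(q,\infty)$, and that $u$ is continuous a.e. Then $T_Mu=u$ on these two half-lines, $\int(T_Mu)\omega=\int u\omega$, and $M\mapsto T_Mu$ is continuous from $[0,\infty]$ into $L^1(\omega)$.*

*Proof.* (i) $T_Mu$ is the supremum of the lower semicontinuous functions $G(m-Mt)1_{\{t>a\}}$, and hence of countably many of them. By monotone convergence it suffices to treat finitely many. After redundant pairs are removed, $a_1<\dots<a_k$ and $m_1<\dots<m_k$. The supremum is then $G(m_l-Mt)$ on $(a_l,a_{l+1}]$, where $a_{k+1}=\infty$. Add the inequalities (3.1) for the parts of these intervals to the left of $x$.

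(ii) Let $x<y$ be in $J$, and let $(a,m)$ be supported, with $a<y$. It must be shown that $T_Mu(x)\ge G(m-My)$. This is clear if $a<x$.

If $x\le a<y$, then (3.1) gives $u(a+)\ge G(m-Ma)$, so that $u\ge G(m-Ma)$ on $(p,a]$. For $p<a'<x$, the pair $(a',\,m-M(a-a'))$ is therefore supported: its curve lies below $u$ on $(a',a]$, and below the curve of $(a,m)$ afterwards. Letting $a'\uparrow x$ gives $T_Mu(x)\ge G(m-Ma)\ge G(m-My)$. The statement about $T_0$ is evident.

(iii) This follows from the second mean value theorem.

(iv) No pair with $a<p$ is supported, and every pair $(q,m)$ is. This proves the first statement.

Let $a(m)\in[p,q]$ minimize $\int_{-\infty}^a[u-G(m-Mt)]\omega$. Then $(a(m),m)$ is supported. Also $a(m)\le a(m')$ for $m<m'$, since the difference of the two functions minimized is strictly increasing. On $J=(a(m),a(m')]$,

$$\int_Ju\,\omega\le\int_JG(m'-Mt)\,\omega\le\int_J(T_Mu+m'-m)\,\omega .$$

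The integral of $(u-T_Mu)\omega$ to the left of $a(m)$ is at most $\int G(m-Mt)\omega$, which tends to $0$ as $m\to-\infty$. The integral to the right is at most $\int[1-G(m-Mt)]\omega$, which tends to $0$ as $m\to\infty$. Summing over a long, fine progression of values of $m$ gives $\int u\omega\le\int(T_Mu)\omega$. Equality follows from (i).

Let $\ell=\max(|p|,|q|)$. If $(a,m)$ is supported for $M$, then $(a,m-\ell|M-M'|)$ is supported for $M'$. Hence $|T_Mu-T_{M'}u|\le2\ell|M-M'|$ for finite $M,M'$.

Finally, let $u$ be continuous at $x$, and let $0<c<u(x)$. For large $M$ the pair $a=x-M^{-2}$, $m=G^{-1}(c)+Ma$ is supported. Indeed, to the right of $a$ its curve is at most $c$, and outside any neighborhood of $x$ it tends uniformly to zero there. Thus $\liminf_{M\to\infty}T_Mu\ge u$ a.e. Since the integrals are equal, $T_Mu\to u$ in $L^1(\omega)$. This completes the proof.

For the normal weight $\phi=G'$, supported pairs can be added.

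THEOREM 3.1. *Let the weight be $\phi$, and let $0\le M<\infty$. Let $h,u_1,\dots,u_n:R\to[0,1]$ be measurable, with $h\ge Su$. If $(a_i,m_i)$ is supported by $u_i$ for each $i$, then $(a_0,m_0)=\sum\alpha_i(a_i,m_i)$ is supported by $h$.*

By translation, the same is true for normal weights of variance one with means $\theta_i$ for $u_i$ and $\sum\alpha_i\theta_i$ for $h$.

*Proof of Theorem 3.1.* Fix $b_0>a_0$, and choose $b_i$ with $\alpha_i(b_i-a_i)>b_0-a_0$. Set $I_i=[a_i,b_i]$. Inequality (3.1) for $h$ and $b=b_0$ will be deduced from (3.1) for $u_i$ and $b\in I_i$.

*Reduction.* Approximate $u_i$ from below in $L^1(I_i)$ by upper semicontinuous functions $u_i^k$ with values in $[0,1)$. For $\epsilon>0$, let $a_i^k$ minimize
$$\int_{a_i}^a[u_i^k-G(m_i-\epsilon-Mt)]\,\phi$$
over $a\in I_i$. These integrals converge uniformly to a function which is positive except at $a_i$. Hence $a_i^k\to a_i$. Moreover $(a_i^k,m_i-\epsilon)$ is supported by $u_i^k$ up to $b_i$. Letting $k\to\infty$ and then $\epsilon\to0$ shows that it suffices to treat upper semicontinuous $u_i<1$.

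Such a function is, on $I_i$, a decreasing limit of Lipschitz functions with values in $(0,1)$. By (2.3), it may therefore be assumed that $w_i=G^{-1}(u_i)$ is Lipschitz on $I_i$.

For lower semicontinuous $w_i$ on $(a_i,b_i]$, put $w_i=+\infty$ beyond $b_i$, and form the open plane set
$$A(w_i)=\{(t,s):\ t>a_i,\ s<w_i(t)\}.$$
Let $D(w)$ be the standard normal measure of the part of $\sum\alpha_iA(w_i)$ in which $t\le b_0$. By the choice of the $b_i$, the given functions satisfy

$$D(w)\le\int_{a_0}^{b_0}h\,\phi . \tag{3.2}$$

Fix $\kappa>0$, and choose $N_0>M+\kappa$ exceeding the Lipschitz constants. The sets $A(w_i)$ will be symmetrized in Ehrhard's manner [10] along lines of slope $-N$, successively for $N=N_0-\eta,\ N_0-2\eta,\ \dots,\ M+\kappa$. The step $\eta$ will be chosen small.

*One symmetrization.* Omit the index $i$. Suppose that $w(t)+(N+\eta)t$ is bounded, nondecreasing and continuous from the left, as it is at the first step. Set

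$$e(t)=w(t)+Nt,\qquad \rho(t,y)=\phi(t)\,\phi(y-Nt).$$

Thus $\rho$ is the normal density in the coordinates $t$ and $y=s+Nt$. Define $\xi(y)\in I$ by

$$\int_{\xi(y)}^b\rho(t,y)\,dt=\int_{\{t\in I:\ e(t)>y\}}\rho(t,y)\,dt. \tag{3.3}$$

For $y'>y$ the ratio $\rho(t,y')/\rho(t,y)$ increases with $t$. Hence
$$\int_{\{e>y'\}}\rho(t,y')\,dt\le\int_{\{e>y\}}\rho(t,y')\,dt\le\int_{\xi(y)}^b\rho(t,y')\,dt,$$
and $\xi$ is nondecreasing. It is also continuous from the right. Consequently $e^*(t)=\sup\{y:\xi(y)<t\}$ is nondecreasing and continuous from the left on $(a,b]$, lies between the bounds of $e$, and satisfies $\{e^*>y\}=(\xi(y),b]$. Replace $w$ by $w^*=e^*-Nt$, which satisfies the supposition made for the next step.

On the line $s+Nt=y$, the conditional distribution of $t$ is normal, with mean proportional to $y$ and variance independent of $y$. The section of $A(w_i^*)$ at $y_i$ is a right half-line with the same conditional measure as the section of $A(w_i)$. Right half-lines give equality in (1.4).

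Apply (1.4) on the line to each choice of the $y_i$ with $\sum\alpha_iy_i=y$. It follows that the section of $\sum\alpha_iA(w_i^*)$ at $y$ is a right half-line of measure no greater than that of the section of $\sum\alpha_iA(w_i)$. Its part to the left of $b_0$ then also has no greater measure. Therefore

$$D(w^*)\le D(w). \tag{3.4}$$

*Small steps preserve support.* Put $\lambda(t)=m+(N-M)t$, a line of slope at least $\kappa$. Condition (3.1) for $G(w)$ says that

$$\Psi(x)=\int_a^x\int_{\lambda(t)}^{e(t)}\rho(t,y)\,dy\,dt\ge0\qquad(x\in I).$$

Assume this, and define $\Psi^*$ in the same way from $e^*$. It will be shown that $\Psi^*\ge0$.

Each step increases $\sup|e|$ by at most $\eta\max_I|t|$. Thus, throughout the process, $e$ and $\lambda$ take values in a bounded interval independent of $\eta$. For $y$ in that interval and $t\in I$, one has $\rho\ge\rho_0>0$, with $\rho_0$ independent of $\eta$ and of the step. Also $\rho\le1$ and $|\partial\rho/\partial y|\le1$ everywhere.

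Now $\Psi^*(a)=0$ and $\Psi^*(b)=\Psi(b)\ge0$. Suppose that $\Psi^*$ attains its minimum at an interior point $\tau$. Set $y_0=\lambda(\tau)$, and let $r>0$. If $x=\xi(y_0+r)>\tau$, then $e^*\le y_0+r$ on $(\tau,x]$, so that

$$0\le\Psi^*(x)-\Psi^*(\tau)\le r(x-\tau)-\tfrac12\rho_0\kappa(x-\tau)^2 .$$

The same argument applies on the left. With $C_1=2/(\rho_0\kappa)$, it follows that
$$\xi(y_0+r)\le\tau+C_1r,\qquad \xi(y_0-r)\ge\tau-C_1r.$$
Let $\sigma$ be the measure $\rho(t,y_0)\,dt$ on $I$, and let $C_2=C_1+2(b-a)$. By (3.3),

$$\sigma\{e>y_0+r\}\ge\sigma(\tau,b]-C_2r,\qquad \sigma\{e>y_0-r\}\le\sigma(\tau,b]+C_2r. \tag{3.5}$$

Hence the set $\{y_0-r<e\le y_0+r\}$ has Lebesgue measure at most $2C_2r/\rho_0$.

On the other hand, $e+\eta t$ is nondecreasing. In order to descend from $y_0+r$ to $y_0$, or from $y_0$ to $y_0-r$, the function $e$ must lie strictly between those levels on an interval of length at least $r/\eta$. Choose $\eta<\rho_0/(2C_2)$, for each index $i$. Then no such descent occurs for any $r>0$. Thus $\{e>y_0\}$ and $\{e\ge y_0\}$ are final segments of $I$.

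Letting $r\downarrow0$ in (3.5) gives $\sigma\{e>y_0\}\ge\sigma(\tau,b]\ge\sigma\{e\ge y_0\}$. So $e<y_0$ to the left of $\tau$, and $e>y_0$ to the right. Each set $\{e>y\}$ therefore either lies in $[\tau,b]$ or contains $(\tau,b]$. In either case (3.3) moves no mass across $\tau$. Hence $\Psi^*(\tau)=\Psi(\tau)\ge0$, as required.

*Conclusion.* At the last step $N=M+\kappa$. Since $e^*$ is nondecreasing and $\Psi^*\ge0$, one has $e^*\ge e^*(a+)\ge\lambda(a)$. The final set $A(w_i^*)$ therefore contains the wedge
$$\{t>a_i,\ \ s<m_i-Mt-\kappa(t-a_i)\}.$$
These wedges are translates of a single convex cone, and their combination with coefficients $\alpha_i$ is the wedge belonging to $(a_0,m_0)$. By (3.2) and (3.4),

$$\int_{a_0}^{b_0}h\,\phi\ge\int_{a_0}^{b_0}G\big(m_0-Mt-\kappa(t-a_0)\big)\,\phi(t)\,dt .$$

Letting $\kappa\downarrow0$ completes the proof of Theorem 3.1.

**4. The coordinatewise ordering.** In this section $K$ is the positive orthant, and $\gamma$ has density proportional to $\exp(-x\cdot Qx/2)$. The coordinates are scaled so that $Q_{jj}=1$.

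Fix $\delta>0$ and divide $R^d$ into *cells* $\prod_j(\delta k_j,\delta k_j+\delta]$, with integers $k_j$. A *grid set* is a union of cells, and a *step function* is a function constant on cells. A *$j$-row* is the union of the cells having given indices $k_l$, $l\ne j$. Let $\nu=\nu_\delta$ be the probability measure with density proportional to

$$\exp\Big(-\tfrac12x\cdot Qx+\epsilon\sum_jx_j\Big),\qquad \epsilon=\delta\max_j\sum_{l\ne j}|Q_{jl}| .$$

The *weight* $\omega(t)$ of a $j$-row is the integral of this density over the section $x_j=t$ of the row.

Consider a line in the row, parallel to the $j$th axis, with other coordinates $y_l$. On it the conditional density $\tilde\omega$ of $\gamma$ is normal, with variance one and mean $-\sum_{l\ne j}Q_{jl}y_l$. The ratio $\omega/\tilde\omega$ is a mixture of functions
$$\exp\Big(t\Big[\epsilon-\sum_{l\ne j}Q_{jl}(y_l'-y_l)\Big]\Big),\qquad |y_l'-y_l|\le\delta.$$
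By the choice of $\epsilon$,

$$\tilde\omega/\omega\ \text{ is nonincreasing.} \tag{4.1}$$

A *configuration of type $j$* is a triple $(U,W,u)$ with the following properties.

* $W\subset U$ are upper grid sets, $U$ is bounded below in each coordinate, and $B=U\setminus W$ consists of finitely many cells.
* The function $u$ has values in $[0,1]$, vanishes off $U$, and equals $1$ on $W$.
* In each $j$-row, $u$ depends only on $x_j$, and it is nonincreasing in $x_j$ within each cell.

A step function has the last property for every $j$. The configuration is *admissible at level $c$* if

$$\int_{B\cap L}(u-c)\,d\nu\ge0\qquad\text{for every lower grid set }L. \tag{4.2}$$

For a configuration of type $j$, let $u^M$ be obtained by applying $T_M$ in each $j$-row, with the weight of that row. A row either misses $U$, or satisfies the hypotheses of Lemma 3.1(iv). That lemma therefore gives these facts:

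* $(U,W,u^M)$ is a configuration of type $j$.
* The integrals $\int_{B\cap L}u^Md\nu$ in (4.2) are continuous in $M\in[0,\infty]$ and do not exceed their values at $M=\infty$. The integral over $B$ is constant.
* $u^0$ is a step function, nondecreasing in $x_j$.

LEMMA 4.1. *Let $(U_i,W_i,u_i)$, $i=1,\dots,n$, be configurations of type $j$. For every lower set $L$ and every $M$,*
$$\int_LS(u_1^M,\dots,u_n^M)\,d\gamma\le\int_LSu\,d\gamma .$$

*Proof.* Let $M<\infty$. Fix a line parallel to the $j$th axis, and let $h$ be the restriction of $Su$ to it, with the conditional density of $\gamma$ as weight. Let $z=\sum\alpha_ix_i$ lie on this line.

Suppose that $(a_i,m_i)$ is supported by $u_i$ in the row of $x_i$, and that $a_i$ is less than the $j$th coordinate $x_{ij}$ of $x_i$. By (4.1) and Lemma 3.1(iii), the pair is supported for the conditional density of $\gamma$ on the line through $x_i$. The conditional means depend linearly on the lines, so Theorem 3.1 applies, and

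$$T_Mh(z_j)\ge G\Big(\sum\alpha_i(m_i-Mx_{ij})\Big).$$

Taking suprema gives $S(u_1^M,\dots,u_n^M)\le T_Mh$ on the line. The set $L$ meets the line in an initial segment. Apply Lemma 3.1(i), and integrate over the lines.

THEOREM 4.1. *Let $(U_i,W_i,u_i)$ be configurations of a common type, admissible at levels $c_i\in(0,1)$. Set $U=\sum\alpha_iU_i$ and $c=\Gamma(c_1,\dots,c_n)$. Then*

$$\int_{U\cap L}(Su-c)\,d\gamma\ge0\qquad\text{for every lower set }L. \tag{4.3}$$

*Proof.* The proof is by induction on the total number of cells in the sets $B_i$, for all types at once. Its pattern is that of the Halmos–Vaughan proof of the marriage theorem [12]. Call a set $B_i\cap L$ *tight* if it gives equality in (4.2) and is neither void nor all of $B_i$.

*Case 1. There is a tight set,* say $E=B_1\cap L_1$. Then $U_1'=U_1\setminus E$ is an upper set containing $W_1$. Replace the first configuration by each of

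$$(U_1',\,W_1,\ u_11_{U_1'}),\qquad (U_1,\,U_1',\ \max(u_1,1_{U_1'})),$$

and call the resulting systems of functions $u'$ and $u''$. Both configurations have the same type as before and fewer cells. Both are admissible: for the first, apply (4.2) to $L\cup L_1$ and subtract the integral over $E$; for the second, apply (4.2) to $L\cap L_1$.

Let $U'=\alpha_1U_1'+\sum_{i>1}\alpha_iU_i$, an upper set contained in $U$. Clearly $Su\ge Su'$. Moreover $Su=Su''$ off $U'$. For if $z=\sum\alpha_ix_i\notin U'$ and $x_1\in U_1'$, then some other $x_i$ lies outside $U_i$, and this representation of $z$ contributes zero to both suprema. Since $L\setminus U'$ is a lower set, the induction hypothesis gives

$$\int_{U\cap L}(Su-c)\,d\gamma\ \ge\int_{U'\cap L}(Su'-c)\,d\gamma+\int_{U\cap(L\setminus U')}(Su''-c)\,d\gamma\ \ge0 .$$

*Case 2. There is no tight set.* This includes the beginning of the induction. Since $Su$ vanishes off $U$ for every system with the given $U_i$, Lemma 4.1 shows that it suffices to prove (4.3) for a deformed system.

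Let $M$ decrease from $\infty$. Only finitely many sets occur in (4.2), and the integrals over them are continuous in $M$. If some set becomes tight, stop at the largest $M$ for which this happens. The configurations are then still admissible, and Case 1 applies.

Otherwise one reaches $M=0$ with admissible step functions and no tight set. Regard these as being of the next type, and repeat, running through the coordinates cyclically.

If the process never stops, it produces step functions $u_i^{(k)}$, $k=1,2,\dots$. Their integrals over each set $B_i\cap L$ are nonincreasing in $k$. Every cell of $B_i$ is the difference of two such sets, one containing the other. Hence $u_i^{(k)}$ converges uniformly to an admissible step function $\bar u_i$. This function is nondecreasing in each coordinate, being for each coordinate the limit of a subsequence with that property.

A minimal cell of $B_i$ is of the form $B_i\cap L$, so $\bar u_i\ge c_i$ on it. Every cell of $B_i$ lies above a minimal one. Thus $\bar u_i\ge c_i$ on $U_i$. For each $\eta>0$, therefore, $Su^{(k)}\ge c-\eta$ on $U$ when $k$ is large, and (4.3) follows from Lemma 4.1. This completes the proof.

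**5. The inequality for an arbitrary cone.** The principal result can now be proved.

THEOREM 5.1. *Let $\gamma$ be a nondegenerate normal distribution on $R^d$ with mean zero, let $K$ be a closed convex cone, and let the positive numbers $\alpha_i$ satisfy (1.1). If measurable functions $h,f_1,\dots,f_n:R^d\to[0,1]$ satisfy (1.2) everywhere, then the canonical determinations of their best fits satisfy (1.3) everywhere.*

Two lemmas precede the proof. In both, it is used that an increasing function with values in $[0,1]$ is a limit in $L^2(\gamma)$ of Lipschitz functions with the same properties, as one sees by convolution.

LEMMA 5.1. *Theorem 5.1 holds when $K$ is the positive orthant.*

*Proof.* By Lemma 2.2 and approximation from below, the $f_i$ may be taken upper semicontinuous, of compact support, and less than $1$. By Lemma 2.2, (2.3) and approximation from above, they may then be taken continuous as well, with $h=Sf$.

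Let $f_i^\delta$ be the step function equal on each cell to the infimum of $f_i$ there. Let $g_i^\delta$ be its best fit under $\nu_\delta$ with respect to the σ-lattice of lower grid sets. Fix $c_i\in(0,1)$, and set $U_i=\{g_i^\delta>c_i\}$. Since $f_i^\delta$ is dominated by the indicator of a translated orthant made of cells, so is $g_i^\delta$. Thus $U_i$ is bounded below.

For a multiple $b$ of $\delta$, set $B_i=U_i\cap(-\infty,b]^d$ and $W_i=U_i\setminus B_i$. Let $u_i$ equal $f_i^\delta$ on $B_i$, $1$ on $W_i$, and $0$ elsewhere. By (2.2), these configurations are admissible at the levels $c_i$.

Let $L$ be a lower set bounded above. For large $b$, the relations $x_i\in U_i$ and $\sum\alpha_ix_i\in L$ force $x_i\in B_i$ for every $i$. Hence $Su\le h$ on $L$, and Theorem 4.1 gives
$$\int_{U\cap L}(h-c)\,d\gamma\ge0,\qquad U=\sum\alpha_iU_i,\quad c=\Gamma(c_1,\dots,c_n).$$
By exhaustion this holds for all lower sets. Lemma 2.1 yields $Ph\ge c$ a.e. on $U$. Letting the $c_i$ range over the rationals shows that $Ph,g_1^\delta,\dots,g_n^\delta$ satisfy (2.4).

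As $\delta\to0$, $\nu_\delta\to\gamma$ in total variation and $f_i^\delta\to f_i$ uniformly. Also every increasing Lipschitz function with values in $[0,1]$ is a uniform limit of increasing step functions. The minimizing property of $g_i^\delta$ therefore gives
$$\limsup\|f_i-g_i^\delta\|\le\|f_i-Pf_i\|$$
in $L^2(\gamma)$. By (2.1), $g_i^\delta\to Pf_i$. Lemma 2.2 completes the proof.

Closed convex cones $K_k$ are said to converge to $K$ if $\operatorname{dist}(v,K_k)\to\operatorname{dist}(v,K)$ for all $v$. Equivalently, every point of $K$ is a limit of points $v_k\in K_k$, and all cluster points of sequences $v_k\in K_k$ lie in $K$.

LEMMA 5.2. *If $K_k\to K$ and $0\le f\le1$, then $P_{K_k}f\to P_Kf$ in $L^2(\gamma)$.*

*Proof.* Write $g_k=P_{K_k}f$. Let $q$ be increasing for $K$, with values in $[0,1]$ and Lipschitz constant $\Lambda$. The function

$$q_k(x)=\max\Big(0,\ \sup_{|y|\le b}\big[q(y)-\Lambda\operatorname{dist}(x-y,K_k)\big]\Big)$$

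is increasing for $K_k$, has values in $[0,1]$, and tends to $q(x)$ for $|x|\le b$. Since $b$ and $q$ are arbitrary, $\limsup\|f-g_k\|\le\|f-P_Kf\|$.

Let $v\in K$, and choose $v_k\in K_k$ tending to $v$. For continuous $\psi\ge0$ of compact support,
$$\int g_k(x)[\psi(x-v_k)-\psi(x)]\,dx\ge0.$$
Thus every weak limit point of $g_k$ is increasing for $K$, and by the preceding paragraph it must be $P_Kf$. So $f-g_k$ converges weakly to $f-P_Kf$, and the norms converge. The convergence is therefore strong.

*Proof of Theorem 5.1.* After a linear change of variables, $\gamma$ is standard. Call a cone, in any dimension, *good* if the theorem holds for it. Three facts are available.

(a) An image of the orthant under an invertible linear map is good, since Lemma 5.1 allows any covariance.

(b) A limit of good cones is good, by Lemmas 5.2 and 2.2.

(c) If $K\times K'$ is good, so is $K$. Indeed, averaging over the second variable carries functions increasing for $K\times K'$ into functions increasing for $K$. Hence $P_{K\times K'}f=P_Kf$ when $f$ depends on the first variable alone.

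First let $K$ be polyhedral, with interior points, and containing no line. Then $K=\{v:Av\ge0\}$ for an injective $p\times d$ matrix $A$ without zero rows. Complete $A$ to an invertible matrix $[A\ A']$. The cones $\{(v,z):Av+\epsilon A'z\ge0\}$ are good by (a). They converge to $K\times R^{p-d}$ as $\epsilon\downarrow0$, since each point $(v,z)$ with $v$ interior to $K$ eventually belongs to them. By (b) and (c), $K$ is good.

Approximation by polytopes now shows that the cone over any compact convex body is good. Finally, for arbitrary $K$, the cones
$$\{(v,s):\ \epsilon|v|\le s,\ \operatorname{dist}(v,K)\le\epsilon s\}$$
are of this kind, and they converge to $K\times[0,\infty)$. Another use of (b) and (c) completes the proof of Theorem 5.1.

**6. Consequences.** The passages to the limit in this section are familiar when $K=R^d$; see [14], [18].

THEOREM 6.1. *Let $\gamma$, $K$ and the $\alpha_i$ be as in Theorem 5.1, and let $h,f_i\in L^2(\gamma)$ be real-valued.*

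(i) *If $h(\sum\alpha_ix_i)\ge\sum\alpha_if_i(x_i)$ everywhere, the best fits satisfy the same inequality almost everywhere.*

(ii) *If $\sum\alpha_i=1$, $f_i\ge0$, and $h(\sum\alpha_ix_i)\ge\prod f_i(x_i)^{\alpha_i}$ everywhere, the best fits satisfy the same inequality almost everywhere.*

*Proof.* (i) Apply Theorem 5.1 to $G(\epsilon h)$ and $G(\epsilon f_i)$. For any $f\in L^2(\gamma)$, the function $[G(\epsilon f)-\frac12]/(\epsilon\phi(0))$ tends to $f$ in $L^2$. Hence $\epsilon^{-1}G^{-1}(P[G(\epsilon f)])\to Pf$ a.e. along a subsequence.

(ii) By approximation from below, assume that the $f_i$ take values in $\{0\}\cup[1/b,b]$ for some $b$. As $r\to\infty$, $G(-r+y/r)/G(-r)\to e^y$ locally uniformly in $y$. It follows that
$$\epsilon^{-1}\Gamma(\epsilon s_1,\dots,\epsilon s_n)\to\prod s_i^{\alpha_i}\qquad(\epsilon\downarrow0),$$
uniformly for $s_i\in[1/b,b]$. For $\theta>1$ and small $\epsilon$, Theorem 5.1 thus applies to $\min(1,\theta\epsilon h)$ and the $\epsilon f_i$. Since $G$ is log-concave,

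$$\theta\epsilon\,Ph\big(\textstyle\sum\alpha_ix_i\big)\ge\Gamma\big(\epsilon Pf_1(x_1),\dots,\epsilon Pf_n(x_n)\big)\ge\epsilon\prod Pf_i(x_i)^{\alpha_i}.$$

Divide by $\epsilon$ and let $\theta\downarrow1$.

COROLLARY 6.1. *Let $\gamma$ be any nondegenerate normal distribution, $K$ any closed convex cone, and $f\in L^2(\gamma)$. If $f$ is log-concave, concave, or convex, so is $Pf$. If $0\le f\le1$ and $G^{-1}(f)$ is concave, so is $G^{-1}(Pf)$; this applies to the indicator of any convex set.*

*Proof.* These properties are unaffected by translation, so the mean may be taken to be zero. Take $n=2$, $\alpha_1+\alpha_2=1$ and $h=f_1=f_2=f$ in Theorems 5.1 and 6.1. The proof of Lemma 2.2 applies to arithmetic and geometric means as it does to $\Gamma$, so the inequalities hold everywhere. For convex $f$, use $P_Kf=-P_{-K}(-f)$.

THEOREM 6.2. *Let $\gamma$ be standard, and let $K$ have interior points.*

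(i) *If $f$ is Lipschitz with constant $\Lambda$, so is $Pf$.*

(ii) *If $A$ is a Borel set, $r>0$, and $A_r=A+\{v\in K:|v|\le r\}$, then*

$$G^{-1}(P1_{A_r})\ge G^{-1}(P1_A)+r\qquad\text{a.e.} \tag{6.1}$$

*Proof.* In both parts take $\alpha_1=1$ and $\alpha_2=\alpha\in(0,1)$, which satisfy (1.1).

(i) Let $k$ be the best fit to $-|x|$. It is concave, and hence continuous. A lower set meets each ray $y+t\theta$, with $\theta\in K$ and $|\theta|=1$, in an initial segment. In polar coordinates about $y$, the weight on this segment is $t^{d-1}\exp(-|y+t\theta|^2/2)$. Integration by parts shows that the mean of $t(t+y\cdot\theta)$ over the segment is at most $d$. Since
$$|y+t\theta|^2\le|y|^2+2t(t+y\cdot\theta),$$
Lemma 2.1 with $U=y+K$ gives $k(y)\ge-(|y|^2+2d)^{1/2}$.

Now apply Theorem 6.1(i) to $f(x+\alpha y)\ge f(x)-\alpha\Lambda|y|$. For almost all $(x,v)$,
$$Pf(x+v)\ge Pf(x)-\Lambda(|v|^2+2d\alpha^2)^{1/2}.$$
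Let $\alpha\downarrow0$.

(ii) Let $E=\{v\in K:|v|\le r/\alpha\}$, so that $A+\alpha E=A_r$, and let $c_\alpha=\gamma\{|v|\le r/\alpha\}$. Polar coordinates about the origin give $\gamma(E\cap L)\ge c_\alpha\gamma(K\cap L)$ for every lower set $L$. By Lemma 2.1, $P1_E(y)\ge c_\alpha$ at a fixed interior point $y$ of $K$. Theorem 5.1 then gives

$$G^{-1}\big(P1_{A_r}(x+\alpha y)\big)\ge G^{-1}\big(P1_A(x)\big)+\alpha G^{-1}(c_\alpha).$$

As $\alpha\downarrow0$, $\alpha G^{-1}(c_\alpha)\to r$, and the translates on the left converge a.e. along a subsequence. This proves (6.1).

For $K=R^d$, (6.1) is the isoperimetric inequality of Borell [3] and of Sudakov and Tsirel'son [17]. It also has a functional form like Bobkov's [2]. Keep the hypotheses of Theorem 6.2, and set
$$I=\phi\circ G^{-1},\qquad |p|_K=\sup\{-p\cdot v:\ v\in K,\ |v|\le1\}.$$
Let $f=G(w)$, with $w$ bounded and Lipschitz. For the cone $K\times R$, the best fit to the indicator of $A=\{(x,s):s<w(x)\}$ is $Pf$. The set $A_r$ lies below the graph of
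$$\sup\{w(x-v)+s:\ v\in K,\ |v|^2+s^2\le r^2\}.$$
Integrating (6.1) and differentiating at $r=0$ gives

$$\int I(Pf)\,d\gamma\le\int\sqrt{I(f)^2+|\nabla f|_K^2}\ d\gamma .$$

For bounded Lipschitz $f$, apply this to $\frac12+\epsilon f$. The terms of order $\epsilon^2$ give $\int(f-Pf)^2d\gamma\le\int|\nabla f|_K^2\,d\gamma$. When $K$ is the orthant, this is the normal counterpart of the inequality in [11].

**7. Concluding remarks.** 1°. Inequality (1.3) is sharp for every cone. Let $\gamma$ be standard. Write a vector $p$ as an orthogonal sum $p'+p''$, where $p''$ is its projection on $-K$; then $p'\cdot v\ge0$ for $v\in K$. The average of $f=G(p\cdot x+b)$ along the lines parallel to $p''$ is the increasing function

$$g=G\Big(\frac{p'\cdot x+b}{\sqrt{1+|p''|^2}}\Big).$$

Chebyshev's inequality for monotone functions on these lines gives $\int(f-g)k\,d\gamma\le0$ for increasing $k$, with equality for $k=g$. Hence $g=Pf$. The functions $f_i=G(p\cdot x+b_i)$ and $h=G(p\cdot x+\sum\alpha_ib_i)$ therefore give equality everywhere in both (1.2) and (1.3). No attempt has been made to determine all cases of equality.

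2°. Normality cannot be weakened to log-concavity of the measure. Take the uniform distribution on $\{x^2<y<1\}$, and let $K$ be the $y$-axis. The best fit to the log-concave function $\max(y,0)$ is $(1+x^2)/2$, which is not log-concave.

3°. By (2.2), the set $\{Pf>t\}$ maximizes $\int_U(f-t)\,d\gamma$ among upper sets $U$. If $f$ is the likelihood ratio of an alternative to $\gamma$, this set is accordingly a most powerful monotone critical region of its size. Corollary 6.1 shows that the region is convex whenever $f$ is square-integrable and log-concave.
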